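# Finite Termination and Weak Sharp Minima over Arbitrary Closed Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex feasible set, nondegeneracy and weak sharpness lead to a termination criterion: a feasible sequence reaches the solution set in finitely many steps if and only if its projected gradients tend to zero. We study this criterion for a continuously differentiable objective on an arbitrary closed subset of $\mathbf R^n$, for bounded sequences that accumulate on a closed set of stationary points. When the termination threshold and the local weak sharpness modulus are expressed as angles, they differ by at most a geometric defect, which vanishes for convex feasible sets. Sharpness above the defect gives the criterion, and a threshold above the defect forces a weak sharp local minimum. Both conclusions can fail at equality. For polynomial or analytic constraints, without any constraint qualification, the threshold equals the sharpness modulus and has a first-order formula on a residual subset of the solution set. Weak sharp minima then give the criterion, and its analogue for the SQP merit function and KKT points, outside a closed nowhere dense subset of the solution set. This subset can be nonempty.

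## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in S\},\qquad S=\{x\in\mathbf R^n\mid c_i(x)\le 0,\ i=1,\dots,m\},\tag{NP}$$

where $f$ and the $c_i$ are continuously differentiable. No convexity and no constraint qualification is assumed. Every closed set is the zero set of a nonnegative smooth function, so $S$ may be any nonempty closed set.

For $x\in S$, let $I(x)$ be the set of active indices and put $L(x)=\{d\mid\langle\nabla c_i(x),d\rangle\le0,\ i\in I(x)\}$. Sequential quadratic programming (SQP) provides the merit function

$$\phi(x)=\max_{d\in L(x)}\Big\{-\langle\nabla f(x),d\rangle-\tfrac12\langle B(x)d,d\rangle\Big\},\tag{1}$$

where $B(x)$ is symmetric with eigenvalues in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

Zhao, Song, and Liu [1] treated convex $c_i$. They showed that a feasible sequence terminates finitely to the stationary set if and only if its projected gradients tend to zero, provided that this set is generalized nondegenerate, or is convex and generalized weakly sharp [1, Theorems 17 and 30]. In the nondegenerate case they obtained a similar test with $\phi$ [1, Theorem 21]. Their work continued that of Burke and Moré [2], Burke and Ferris [3], Marcotte and Zhu [4], and Zhou and Wang [5]. Later developments include [6] and the augmented weak sharpness of [7], which allows nonconvex solution sets. All of these termination theorems concern convex feasible sets.

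Related results exist in the language of identifiable sets [8] and the Kurdyka–Łojasiewicz (KL) property. Lewis and Tian [9, Corollaries 3.1 and 3.2] derived sharp growth from a gap in the slope, assuming that the identified set is a single point or that the reference point is already a local minimizer. In the other direction, sharp growth controls subgradients under the $(b)$-regularity used in [10, 11]. It also gives KL exponent zero for a class of manifold-constrained problems [12], and for subanalytic functions under a symmetry hypothesis [13]. Examples in [13] show that growth alone is not enough.

We prove results that hold for every closed $S$. Let $A$ be a closed set of stationary points and let $\bar x\in A$. We attach four angles to $\bar x$. The angle $t$ measures the lower bound of the projected gradient outside $A$, and the criterion holds at $\bar x$ exactly when $t>0$. The angle $s$ measures the linear growth of $f$ away from $A$. The defects $\theta$ and $\theta_A$ measure how far the directions toward $\bar x$ and toward $A$ are from being tangent to $S$. The main results are as follows.

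1. One always has $t\ge s-\theta_A$, so the criterion holds if $s>\theta_A$ (Theorem 7). The bound is attained, and the criterion can fail when $s=\theta_A$.
2. If $t>\theta$, then $\bar x$ is a weak sharp local minimizer and $s\ge t$ (Theorem 8). Neither minimality of $\bar x$ nor constancy of $f$ on $A$ is assumed. The conclusion can fail when $t=\theta$. If $S$ is Clarke regular along $A$ near $\bar x$, then $t>0$ already implies local minimality (Theorem 10).
3. On a residual subset of $A$, one has $|t-s|\le\theta$. Where also $\theta=0$, as it is for all polynomial or analytic constraints, the threshold and the sharpness modulus equal an explicit first-order quantity (Theorem 16). For such constraints, weak sharp minima give both termination tests on a dense open subset of $A$ (Corollary 17).
4. At every stationary point of a semialgebraic $S$, the criterion is equivalent to local constancy of $f$ on a set determined by $S$ and $\nabla f(\bar x)$ (Theorem 19).

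The statements about sequences concern bounded sequences whose accumulation points lie in $A$. We do not treat the unbounded sequences that [1, 5, 7] also allow.

Section 2 fixes the notation. Section 3 proves the estimates between the angles and shows that they are sharp. Section 4 applies them to finite termination.

## 2. Definitions and Notation

The closed unit ball is $\mathbf B$, the polar of a cone $T$ is $T^\circ$, and $P(x\mid A)$ is the set of nearest points to $x$ in $A$. For $x\in A$, the tangent and regular normal cones are

$$T_A(x)=\{d\mid \exists\lambda_k\downarrow0,\ d_k\to d,\ x+\lambda_kd_k\in A\},\qquad N_A(x)=T_A(x)^\circ .$$

The limiting normal cone $\widetilde N_A(x)$ consists of the limits of vectors $\xi_k\in N_A(x_k)$ with $x_k\to x$ in $A$. It equals $N_A(x)$ for convex $A$. If $z\in P(x\mid A)$, then $x-z\in N_A(z)$. The set $S$ is *Clarke regular* at $x$ if $\widetilde N_S(x)=N_S(x)$. In that case $\operatorname{dist}(d,T_S(y))\to0$ as $y\to x$ in $S$, for each $d\in T_S(x)$ [15, Corollary 6.29].

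For $v\ne0$ and a closed cone $T$, put

$$\angle(v,T)=\arcsin\frac{\operatorname{dist}(v,T)}{\|v\|}.$$

This is the least angle between $v$ and a nonzero vector of $T$, truncated at $\pi/2$. Hence $\angle(v,T)\le\angle(v,w)+\angle(w,T)$ for $w\neq0$.

A *projected gradient* $\nabla_Sf(x)$ is any element of $P(-\nabla f(x)\mid T_S(x))$. All such elements have the same norm,

$$\rho(x)=\max_{d\in T_S(x)\cap\mathbf B}\langle-\nabla f(x),d\rangle=\|\nabla f(x)\|\cos\angle(-\nabla f(x),T_S(x)),\tag{2}$$

where the last expression requires $\nabla f(x)\ne0$. The stationary set is $\bar S=\{x\in S\mid\rho(x)=0\}$. The KKT set is $\hat S$, and the optimal set is $S^*$.

A sequence *terminates finitely* to $A$ if all but finitely many of its terms lie in $A$. For $\bar x\in A\subset\bar S$, we say that *the criterion holds for $A$ at $\bar x$* if every feasible sequence $x_k\to\bar x$ terminates finitely to $A$ exactly when $\nabla_Sf(x_k)\to0$. A *target set* is a nonempty closed subset of $\bar S$. Examples are a single stationary point, a nonempty $S^*$, and $\bar S$ itself when it is nonempty and closed.

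**Definition 1.** Let $\bar x\in A\subset S$ and $g=\nabla f(\bar x)$. The *termination threshold* is

$$\tau_A(\bar x)=\liminf_{x\to\bar x,\ x\in S\setminus A}\rho(x),$$

with value $+\infty$ if $A=S$ near $\bar x$. The *sharpness modulus* $\sigma_A(\bar x)$ is the supremum of the numbers $\alpha>0$ for which $\bar x$ has a neighborhood $U$ with

$$f(x)-f(z)\ge\alpha\operatorname{dist}(x,A),\qquad x\in S\cap U,\ z\in A\cap U.\tag{3}$$

It is $0$ if there is no such number. The *angle* of $a\in[0,\infty]$ is $\arcsin\min\{1,a/\|g\|\}$, where $0/0=0$ and $a/0=\infty$ for $a>0$. The angles of $\tau_A(\bar x)$ and $\sigma_A(\bar x)$ are denoted by $t$ and $s$.

Inequality (3) is the local form of the weak sharp minima of [3]. For $A\subset\bar S$, the criterion holds at $\bar x$ if and only if $\tau_A(\bar x)>0$. The function $\tau_A$ is lower semicontinuous on $A$, and $\tau_A(\bar x)\le\|g\|$ whenever it is finite.

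**Definition 2.** For closed $A\subset S$ and $\bar x\in A$, the *defect of $S$ along $A$* is

$$\theta_A(\bar x)=\limsup_{x\to\bar x,\ x\in S\setminus A,\ z\in P(x\mid A)}\angle(z-x,T_S(x)),$$

with value $0$ if $A=S$ near $\bar x$. The *defect of $S$ at $\bar x$* is $\theta(\bar x)=\theta_{\{\bar x\}}(\bar x)$.

The condition $\theta(\bar x)=0$ says that $S$ is *nearly radial* at $\bar x$, a notion due to Lewis (see [14]). When $A$ and $\bar x$ are fixed, we write $\tau,\sigma,\theta,\theta_A$, and $g$ always denotes $\nabla f(\bar x)$.

We use Haddad's viability theorem [16, Chapter 4] in the following form.

**(V)** *Let $K\subset\mathbf R^n$ be locally compact. Let $F$ be a bounded set-valued map on $K$ with closed graph and convex values, such that $F(z)\cap T_K(z)\ne\emptyset$ for all $z\in K$. Then each point of $K$ is the initial point of a Lipschitz curve $\gamma:[0,\lambda_0)\to K$ with $\gamma'\in F(\gamma)$ almost everywhere.*

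By taking a maximal curve, we may assume that either $\lambda_0=\infty$ or $\gamma$ converges at $\lambda_0$ to a point outside $K$. We also note that

$$f\text{ is constant along every Lipschitz curve in }\bar S.\tag{4}$$

Indeed, at interior points of differentiability both $\gamma'$ and $-\gamma'$ lie in $T_S(\gamma)$, so $\langle\nabla f(\gamma),\gamma'\rangle=0$.

## 3. Error Bound

### 3.1. Properties of the Defect and of $\phi(x)$

We begin with classes of sets that have zero or small defect. Statements like (1)–(3) below are known (see [14]), and we include the short proofs.

**Proposition 3.** *Let $A\subset S$ be closed and $\bar x\in A$.*

1. *If $S$ is convex, or if $\operatorname{dist}(x,S)\le C\sum_i\max\{c_i(x),0\}$ for all $x$ near $\bar x$, then $\theta=\theta_A=0$. The latter condition follows from the Mangasarian–Fromovitz qualification.*
2. *If $S$ is semialgebraic, or if the $c_i$ are real analytic, then $\theta=0$.*
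3. *A finite union of closed sets that are nearly radial at all their points is nearly radial at all its points.*
4. *If $S=\Psi(Q)$, where $Q$ is convex and $\Psi-\mathrm{id}$ is Lipschitz with constant $q<1$, then $\theta,\theta_A\le2\arcsin q$.*

*Proof.* (1) For convex $S$ we have $z-x\in T_S(x)$. In the other case, fix $\varepsilon>0$, take $x,z\in S$ close to $\bar x$, and put $v=z-x$. For $i\in I(x)$,

$$\langle\nabla c_i(x),v\rangle\le c_i(z)-c_i(x)+\varepsilon\|v\|\le\varepsilon\|v\|.$$

Thus $\operatorname{dist}(x+\lambda v,S)\le Cm\varepsilon\lambda\|v\|+o(\lambda)$ as $\lambda\downarrow0$, which gives $\operatorname{dist}(v,T_S(x))\le Cm\varepsilon\|v\|$.

(2) Suppose that $\theta>\varepsilon>0$. The points $x\in S\setminus\{\bar x\}$ in a ball about $\bar x$ with $\angle(\bar x-x,T_S(x))>\varepsilon$ form a globally subanalytic set that accumulates at $\bar x$. Analytic curve selection (see [17]) gives a curve $\gamma(\lambda)=\bar x+\lambda^pv+\cdots$, with $v\ne0$, that lies in this set for small $\lambda>0$. But $-\gamma'(\lambda)\in T_S(\gamma(\lambda))$, and its angle with $\bar x-\gamma(\lambda)$ tends to zero. This is a contradiction.

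(3) The tangent cone of a piece is contained in that of the union, and pieces that miss $\bar x$ miss a neighborhood of it.

(4) Let $x=\Psi(a)$ and $z=\Psi(b)$ be distinct. For $0<\lambda\le1$, the vector $(\Psi(a+\lambda(b-a))-x)/\lambda$ is within $q\|b-a\|$ of $b-a$. Taking $\lambda=1$, and then a cluster point as $\lambda\downarrow0$, shows that $z-x$ and some nonzero $d\in T_S(x)$ both make an angle at most $\arcsin q$ with $b-a$. □

Call $\bar x\in A$ a *typical point* of $A$ if the following hold whenever $x_k\in S$ and $z_k\in A$ both tend to $\bar x$ and $x_k\ne z_k$:

- **(T1)** $\limsup_k\angle(z_k-x_k,T_S(x_k))\le\theta(\bar x)$.
- **(T2)** Every cluster point of $(x_k-z_k)/\|x_k-z_k\|$ lies in $T_S(\bar x)$.

The genericity of (T2) is Choquet's theorem on contingent and paratingent cones (see [18, Chapter 4]). The same method gives (T1).

**Lemma 4.** *If $A\subset S$ is locally compact, then its typical points contain a dense $G_\delta$ subset of $A$.*

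*Proof.* For integers $j\ge1$, rational vectors $q$, and $z\in A$, define

$$h_j(z)=\sup\{\angle(z-x,T_S(x))\mid x\in S,\ 0<\|x-z\|<1/j\},$$

$$\psi_{j,q}(z)=\inf\{\|(x-z)/\lambda-q\|\mid x\in S,\ 0<\lambda<1/j\},$$

with $\sup\emptyset=0$. Each $h_j$ is lower semicontinuous and each $\psi_{j,q}$ is upper semicontinuous. Moreover, $\inf_jh_j=\theta$ and $\sup_j\psi_{j,q}(z)=\operatorname{dist}(q,T_S(z))$. By Baire's theorem, these countably many real functions are all continuous at every point of a dense $G_\delta$ subset of $A$.

Let $\bar x$ be such a point. The upper limit in (T1) is at most $\lim_kh_j(z_k)=h_j(\bar x)$ for every $j$, which proves (T1). If $u$ is a cluster point as in (T2), then

$$\psi_{j,q}(\bar x)=\lim_k\psi_{j,q}(z_k)\le\|u-q\|.$$

Hence $\operatorname{dist}(q,T_S(\bar x))\le\|u-q\|$, and letting $q\to u$ proves (T2). □

By Farkas' lemma and the Moreau decomposition, the KKT residual has the two expressions

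$$\hat\rho(x)=\max_{d\in L(x)\cap\mathbf B}\langle-\nabla f(x),d\rangle=\min_{\mu\ge0}\Big\|\nabla f(x)+\sum_{i\in I(x)}\mu_i\nabla c_i(x)\Big\|.$$

The estimates of [1, Theorems 7 and 9] do not need convex constraints, and take the following form.

**Lemma 5.** *For $x\in S$, one has $\rho(x)\le\hat\rho(x)$ and*

$$\frac{\hat\rho(x)^2}{2\lambda_{\max}}\le\phi(x)\le\frac{\hat\rho(x)^2}{2\lambda_{\min}}.$$

*In particular, $\hat S=\{x\in S\mid\phi(x)=0\}\subset\bar S$.*

*Proof.* The first claim follows from $T_S(x)\subset L(x)$. If $B(x)$ is replaced by $\lambda I$, the maximum in (1) is $\hat\rho(x)^2/(2\lambda)$. Take $\lambda=\lambda_{\max}$ and $\lambda=\lambda_{\min}$. □

The first part of the next lemma is a version of the linear growth theorem of Lewis and Tian [9, Theorem 2.6].

**Lemma 6.** *Let $A\subset S$ be closed, $z\in A\cap\bar S$, and $0<\alpha<\tau_A(z)$. There is $C>0$ such that each $x\in S$ near $z$ has a point $y\in A$ with*

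$$f(y)+\alpha\|x-y\|\le f(x),\qquad\|y-z\|\le C\|x-z\|.\tag{5}$$

*For each $d\in T_S(z)$, there is $w\in T_A(z)$ with*

$$\alpha\|d-w\|\le\langle\nabla f(z),d-w\rangle\le\langle\nabla f(z),d\rangle.\tag{6}$$

*Proof.* Since $z$ is stationary, there is $r>0$ such that $f(y)\ge f(z)-\frac\alpha2\|y-z\|$ on $S_r=S\cap(z+r\mathbf B)$, and $\rho>\alpha$ on $S_r\setminus A$. Let $\ell$ be a Lipschitz constant of $f$ on $z+r\mathbf B$.

For $x\in S_r$, let $y$ minimize $f+\alpha\|\cdot-x\|$ over $S_r$. The first inequality in (5) holds, and therefore

$$f(z)+\tfrac\alpha2\|y-z\|-\alpha\|x-z\|\le f(x)\le f(z)+\ell\|x-z\|.$$

This gives the second inequality with $C=2(1+\ell/\alpha)$. If $C\|x-z\|<r$, then $y$ locally minimizes $f+\alpha\|\cdot-y\|$ over $S$. Thus $\rho(y)\le\alpha$, and so $y\in A$.

For (6), apply (5) to feasible points $z+\lambda_kd_k$ with $\lambda_k\downarrow0$ and $d_k\to d$, obtaining $y_k\in A$. The vectors $(y_k-z)/\lambda_k$ are bounded, and any cluster point $w\in T_A(z)$ satisfies the first inequality in (6). The second follows from $\langle\nabla f(z),w\rangle\ge0$. □

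### 3.2. Error Bound

The first theorem bounds the projected gradient from below. For zero defect, its argument is the familiar one behind [1, 5, 11].

**Theorem 7.** *Let $A$ be a target set and $\bar x\in A$. Then*

$$t\ge s-\theta_A.\tag{7}$$

*In particular, the criterion holds for $A$ at $\bar x$ if $s>\theta_A$. If $\theta_A=0$, then $\tau\ge\sigma$.*

*Proof.* We may assume $s>\theta_A$ and $\tau<\infty$. Choose $x_k\to\bar x$ in $S\setminus A$ with $\rho(x_k)\to\tau$, and choose $z_k\in P(x_k\mid A)$. Then $z_k\to\bar x$. After passing to a subsequence, $u_k=(x_k-z_k)/\|x_k-z_k\|$ tends to a unit vector $u$. By (3) and the mean value theorem,

$$\langle g,u\rangle\ge\sigma>0.\tag{8}$$

Hence $g\ne0$, $\sigma=\|g\|\sin s$, and $\angle(g,u)\le\pi/2-s$. The triangle inequality gives

$$\limsup_k\angle(-\nabla f(x_k),T_S(x_k))\le\angle(g,u)+\theta_A\le\frac\pi2-(s-\theta_A).$$

By (2), $\tau\ge\|g\|\sin(s-\theta_A)$, which proves all the assertions. □

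For the converse, we must show that $f$ is constant on the stationary points near $\bar x$. Sard's theorem is unavailable, since $f$ is only $C^1$ and $S$ is arbitrary. Instead, we join these points to $\bar x$ by Lipschitz curves inside $A$.

**Theorem 8.** *Let $A$ be a target set and $\bar x\in A$. If $t>\theta$, then $f$ is constant on $A$ near $\bar x$, and $\sigma\ge\tau$. Thus, for each $0<\alpha<\tau$,*

$$f(x)\ge f(\bar x)+\alpha\operatorname{dist}(x,A)\qquad\text{for all }x\in S\text{ near }\bar x.\tag{9}$$

*Proof.* For $z\ne\bar x$, write $v(z)=(\bar x-z)/\|\bar x-z\|$.

*Step 1.* We show that there are $c,r>0$ such that

$$\max_{w\in T_A(z)\cap\mathbf B}\langle v(z),w\rangle\ge c\quad\text{on }K=\{z\in A\mid0<\|z-\bar x\|<r\}.\tag{10}$$

If $A=S$ near $\bar x$, this follows from $\theta<t\le\pi/2$. Otherwise $0<\tau=\|g\|\sin t$. Choose $\theta<b<a<t$, and put $\alpha=\|g\|\sin a$ and $e=g/\|g\|$.

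Suppose that (10) fails for all $c,r>0$. Then the maximum in (10) tends to zero along some sequence $z_k\to\bar x$ in $A\setminus\{\bar x\}$. For large $k$, there is a unit vector $d_k\in T_S(z_k)$ with $\angle(v(z_k),d_k)\le b$, and $\tau_A(z_k)>\alpha$. Let $w_k\in T_A(z_k)$ be given by (6) for $d_k$. By (6), these vectors are bounded.

Pass to a subsequence with $v(z_k)\to v$, $d_k\to d$, and $w_k\to w$. The choice of $z_k$ gives $\langle v,w\rangle\le0$. With $q=d-w$ and $h=\langle e,q\rangle$, inequality (6) yields

$$\|q\|\sin a\le h\le\langle e,d\rangle.$$

Since $-v\in T_S(\bar x)$ and $\bar x$ is stationary, $\langle e,v\rangle\le0$. Together with $\angle(v,d)\le b$, this gives $\langle e,d\rangle\le\sin b$. Thus $0\le h\le\sin b$ and $\|q-he\|\le h\cot a$. It follows that

$$\langle v,q\rangle=h\langle v,e\rangle+\langle v,q-he\rangle\le\sin b\cot a.$$

Consequently,

$$\langle v,w\rangle\ge\cos b-\sin b\cot a=\frac{\sin(a-b)}{\sin a}>0,$$

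a contradiction.

*Step 2.* By (10), theorem (V) applies on $K$ to

$$F(z)=\{w\in\mathbf B\mid\langle v(z),w\rangle\ge c\}.$$

Along a maximal curve starting from $z\in K$, the distance to $\bar x$ decreases at rate at least $c$. The curve therefore has finite lifetime and converges to a point outside $K$. This point lies in the closed set $A$, at distance less than $r$ from $\bar x$, so it is $\bar x$. By (4), $f(z)=f(\bar x)$.

*Step 3.* Let $0<\alpha<\tau$, and apply (5) at $\bar x$. For $x\in S$ near $\bar x$, Step 2 gives $f(y)=f(\bar x)$. This proves (9). Together with Step 2, it gives (3). □

**Corollary 9.** *At every point of a target set $A$,*

$$|t-s|\le\max\{\theta,\theta_A\}.$$

*If $\theta=\theta_A=0$, as in Proposition 3(1), then $\tau=\sigma$.*

*Proof.* Theorem 7 gives $s-t\le\theta_A$. If $t-s>\theta$, then $t>\theta$, and Theorem 8 gives the contradiction $s\ge t$. When both defects vanish, the two theorems give $\tau\ge\sigma$ and $\sigma\ge\tau$. □

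For Clarke regular sets, local minimality follows whatever the size of the defect.

**Theorem 10.** *Let $A$ be a target set for which the criterion holds at $\bar x$. If $S$ is Clarke regular at every point of $A$ near $\bar x$, then $\bar x$ is a local minimizer of (NP).*

*Proof.* Choose $\alpha>0$ and an open neighborhood $U$ of $\bar x$ such that $\tau_A>\alpha$ and $S$ is Clarke regular at all points of $A\cap U$. Put

$$D=\{y\in A\mid f(y)<f(\bar x)\},\qquad E=\{z\in U\cap\operatorname{cl}D\mid f(z)=f(\bar x)\}.$$

Suppose that $\bar x$ is not a local minimizer. Then $\bar x\in E$ by (5). The set $E\subset A$ is closed in $U$, so Lemma 4 provides a typical point $z$ of $E$.

Take $y_k\to z$ in $D$. For large $k$, choose $z_k\in P(y_k\mid E)$ and put $\lambda_k=\|y_k-z_k\|>0$. By (T2), we may assume that $(y_k-z_k)/\lambda_k\to d\in T_S(z)$. Since $f(y_k)<f(z_k)$, we have $\langle\nabla f(z),d\rangle\le0$.

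By regularity, there are vectors $d_y\in T_S(y)$ with $d_y\to d$ as $y\to z$ in $A$. Inequality (6) gives

$$\alpha\operatorname{dist}(d_y,T_A(y))\le\langle\nabla f(y),d_y\rangle,$$

and hence $\operatorname{dist}(d,T_A(y))\to0$. So there is $r>0$, with $z+r\mathbf B\subset U$, such that (V) applies to $F\equiv d+\frac12\mathbf B$ on $\{y\in A\mid\|y-z\|<r\}$. Maximal curves that start within $r/2$ of $z$ exist on $[0,r/4]$, because their speed is at most $3/2$.

Fix a large $k$. Take points of $D$ tending to $z_k$, and follow such curves from them for time $\lambda_k$. By (4), the endpoints lie in $D$ and their values tend to $f(\bar x)$. A cluster point $p_k$ of the endpoints therefore lies in $E$, and $\|p_k-z_k-\lambda_kd\|\le\lambda_k/2$. As $k\to\infty$, we obtain

$$\lambda_k=\operatorname{dist}(y_k,E)\le\|y_k-p_k\|\le\tfrac12\lambda_k+o(\lambda_k),$$

which is impossible. □

We now show that Theorems 7 and 8 are sharp for every defect $b\in(0,\pi/2)$. Let $\zeta(p)=\operatorname{dist}(p,\{0,1,\frac12,\frac13,\dots\})$. This function has slopes $\pm1$ and satisfies $0\le\zeta(p)\le p^2$ on $[0,1]$. Fix an integer $j_0>2\cot b$, and set

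$$\Gamma_\pm=\{(p,\ \zeta(p)\tan b\pm p^2)\mid0\le p\le1/j_0\}.$$

Both curves have tangent cone $\mathbf R_+\times\{0\}$ at the origin. Elsewhere their one-sided slopes are $\tan b+O(p)$ or $-\tan b+O(p)$, and both kinds occur arbitrarily near the origin. Hence $\theta(0)=b$ for both curves.

**Example 11.** Let $b\le\beta<\pi/2$, $S=\Gamma_+$, and $f(x)=x_1\sin\beta+x_2\cos\beta$. Where the curve has inclination $\psi$, the function $f$ increases with arc length at rate $\sin(\beta+\psi)$. This rate is positive, because $-b<\psi<\pi/2$. Thus $A=\bar S=S^*=\{0\}$, and

$$\sigma=\sin\beta,\qquad\tau=\min\{\sin(\beta-b),\sin(\beta+b)\}=\sin(\beta-b).$$

Equality holds in (7). For $\beta=b$, the origin is a sharp minimizer and the only stationary point, but the criterion fails there.

**Example 12.** Let $S=\Gamma_-$ and $f(x)=x_2$. Then

$$A=\bar S=\{0\}\cup\{(1/j,-1/j^2)\mid j\ge j_0\}$$

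is closed, and $\tau_A(0)=\sin b$. So $t=\theta=b$ and the criterion holds at the origin, but the origin is not a local minimizer.

## 4. Finite Termination

In the next two theorems, $A$ is a target set and $\{x_k\}\subset S$ is a bounded sequence whose set $\Omega$ of accumulation points lies in $A$. Put $\tau_*=\min_\Omega\tau_A$. The minimum exists by lower semicontinuity.

**Theorem 13.** *If $s>\theta_A$ at every point of $\Omega$, then $\tau_*>0$. Whenever $\tau_*>0$, the following are equivalent:*

1. *$\{x_k\}$ terminates finitely to $A$;*
2. *$\nabla_Sf(x_k)\to0$;*
3. *$\limsup_k\|\nabla_Sf(x_k)\|<\tau_*$.*

*Proof.* The first assertion follows from Theorem 7.

*Necessity.* Since $A\subset\bar S$, (1) implies (2), which implies (3).

*Sufficiency.* If (1) fails, a subsequence outside $A$ converges to some $\bar x\in\Omega$. Then $\limsup_k\rho(x_k)\ge\tau_A(\bar x)\ge\tau_*$, so (3) fails. □

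Without a constraint qualification, points of $A$ need not be KKT points. The merit function therefore requires a further argument.

**Theorem 14.** *There is a dense relatively open set $W\subset A$, independent of the sequence, with the following property. Suppose that $\tau_*>0$, and that $A\subset\hat S$ or $\Omega\subset W$. Then $\{x_k\}$ terminates finitely to $\hat S$ if and only if $\phi(x_k)\to0$.*

*Proof.* Let $W_0$ be the set of points of $A$ near which, relative to $A$, the active set and the ranks of all subfamilies of $\{\nabla c_i\}$ are constant. These ranks and the number of inactive constraints are bounded, integer valued, and lower semicontinuous. Hence $W_0$ is open and dense in $A$. We claim that

$$y_k\in A,\quad y_k\to y\in W_0,\quad\hat\rho(y_k)\to0\quad\Longrightarrow\quad y\in\hat S.\tag{11}$$

By Carathéodory's theorem for cones, along a subsequence there are a fixed $J\subset I(y)$ and multipliers $\mu_i^k\ge0$ such that $\{\nabla c_i(y_k)\}_{i\in J}$ is linearly independent and

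$$\nabla f(y_k)+\sum_{i\in J}\mu_i^k\nabla c_i(y_k)\to0.$$

The family is also independent at $y$, since $y\in W_0$. The multipliers are therefore bounded, and passing to the limit proves (11).

By (11), $\hat S\cap W_0$ is closed in $W_0$. Remove its relative boundary from $W_0$ to obtain a dense open subset $W$ of $A$.

*Necessity.* The function $\phi$ vanishes on $\hat S$.

*Sufficiency.* If $\phi(x_k)\to0$, then Lemma 5 and Theorem 13 give $x_k\in A$ for large $k$. This settles the case $A\subset\hat S$. If $\Omega\subset W$, then $\Omega\subset\hat S$ by (11). By the choice of $W$, the set $\Omega$ lies in the interior of $\hat S\cap A$ relative to $A$. Hence $x_k\in\hat S$ for large $k$. □

### 4.1. Nondegenerate Points

A point $\bar x\in S$ is *nondegenerate* if $-\nabla f(\bar x)\in\operatorname{int}N_S(\bar x)$. Equivalently, the number

$$\nu(\bar x)=\inf\{\langle\nabla f(\bar x),d\rangle\mid d\in T_S(\bar x),\ \|d\|=1\}$$

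is positive, where $\inf\emptyset=+\infty$.

**Corollary 15.** *Let $\{x_k\}\subset S$ be bounded, and suppose that each accumulation point $\bar x$ satisfies*

$$\nu(\bar x)>\|\nabla f(\bar x)\|\sin\theta(\bar x).\tag{12}$$

*Then $\{x_k\}$ terminates finitely to $\bar S$ if and only if $\nabla_Sf(x_k)\to0$, and to $\hat S$ if and only if $\phi(x_k)\to0$.*

*Proof.* Each accumulation point $\bar x$ is stationary, and

$$\sigma_{\{\bar x\}}(\bar x)=\liminf_{x\to\bar x,\ x\in S\setminus\{\bar x\}}\frac{f(x)-f(\bar x)}{\|x-\bar x\|}=\nu(\bar x).$$

By (12) and Theorem 7, $\tau_{\{\bar x\}}(\bar x)>0$. In particular, $\bar x$ is isolated in $\bar S$, so the compact set $\Omega$ is finite. Apply Theorems 13 and 14 with $A=\Omega$, for which $W=A$. □

For the sets in Proposition 3(1)–(3), condition (12) is just nondegeneracy. The corollary thus extends [1, Theorems 17 and 21], in the setting of [1, Proposition 14], to nonconvex constraints. Example 11 shows that equality cannot be allowed in (12).

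### 4.2. Weak Sharp Minima

In [1, 4], weak sharpness is defined by a cone condition rather than by (3). For a target set $A$, we use the pointwise condition

$$-\nabla f(\bar x)\in\operatorname{int}\big[T_S(\bar x)\cap\widetilde N_A(\bar x)\big]^\circ.\tag{13}$$

For convex $A$, it follows from condition (72) of [1]. It is equivalent to the positivity of

$$\kappa=\inf\{\langle g,d\rangle\mid d\in T_S(\bar x)\cap\widetilde N_A(\bar x),\ \|d\|=1\}.$$

**Theorem 16.** *Let $\bar x$ be a typical point of a target set $A$, and let $\omega$ be the angle of $\kappa$. Then $|t-s|\le\theta$ and $t\ge\omega-\theta$. If $S$ is nearly radial at $\bar x$, then*

$$\tau=\sigma=\kappa.\tag{14}$$

*Proof.* By (T1), $\theta_A\le\theta$. Corollary 9 gives $|t-s|\le\theta$, and also $\tau=\sigma$ when $\theta=0$.

In the proof of Theorem 7, we have $u_k\in N_A(z_k)$. By (T2), $u\in T_S(\bar x)\cap\widetilde N_A(\bar x)$, and so $\langle g,u\rangle\ge\kappa$. That proof uses $\sigma$ only through (8). It therefore gives $t\ge\omega-\theta$, and $\tau\ge\kappa$ when $\theta=0$.

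It remains to show that $\kappa\ge\alpha$ when $\theta=0$ and $0<\alpha<\tau$. Let $z_k\ne z_k'$ tend to $\bar x$ in $A$, and put $v_k=(z_k'-z_k)/\|z_k'-z_k\|$. By (T1), there are $d_k\in T_S(z_k)$ with $\|d_k-v_k\|\to0$. By Theorem 8, $f(z_k)=f(z_k')$ for large $k$, and so $\langle\nabla f(z_k),d_k\rangle\to0$. Now (6) gives $\operatorname{dist}(v_k,T_A(z_k))\to0$.

Consequently, for each $\varepsilon>0$,

$$\langle\xi,z'-z\rangle\le\varepsilon\|\xi\|\,\|z'-z\|$$

for all $z,z'\in A$ near $\bar x$ and all $\xi\in N_A(z)$. Letting $z\to\bar x$ shows that $\widetilde N_A(\bar x)=N_A(\bar x)$. A unit vector $d\in T_S(\bar x)\cap N_A(\bar x)$ satisfies $\|d-w\|\ge1$ for all $w\in T_A(\bar x)$. Hence (6) gives $\langle g,d\rangle\ge\alpha$. □

**Corollary 17.** *Let $S$ be nearly radial at every point of a target set $A$, as is the case for polynomial or analytic constraints. Suppose that each $\bar x\in A$ satisfies (13) or $\sigma_A(\bar x)>0$. Then there is a dense relatively open set $A_0\subset A$ with the following property. A bounded feasible sequence whose accumulation points lie in $A_0$ terminates finitely to $A$ if and only if $\nabla_Sf(x_k)\to0$, and to $\hat S$ if and only if $\phi(x_k)\to0$.*

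*Proof.* The set $\{\tau_A>0\}$ is open in $A$. It is dense by Lemma 4 and (14). Let $A_0$ be its intersection with $W$, and apply Theorems 13 and 14. □

The exceptional set cannot be removed.

**Example 18.** Let $Z\subset\mathbf R^{n-1}$ be any closed nowhere dense set, and let $h\ge0$ be smooth with zero set $Z$. Put

$$S=\{(u,y)\mid y(y-h(u))=0\},\qquad f(u,y)=y,\qquad A=S^*=\mathbf R^{n-1}\times\{0\}.$$

The set $S$ is a union of two smooth graphs, so it is nearly radial by Proposition 3(1) and (3). Also $f=\operatorname{dist}(\cdot,A)$ on $S$, so $A$ is a set of weak sharp minima. For $u\notin Z$, we have $\rho(u,h(u))\le\|\nabla h(u)\|$, and $\nabla h$ vanishes on $Z$. Hence $\tau_A=0$ on $Z\times\{0\}$, while $\tau_A=\infty$ on the rest of $A$.

For $n=2$ and $h(u)=u^2$, the set $A=\bar S$ is convex and $T_S\cap N_A=\{0\}$ on $A$. Thus [1, Theorem 30] becomes false if convexity of the constraints is simply dropped, even for one polynomial equation. Two tangent curves are used for a related purpose in [14, Example 2.3].

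Weak sharpness therefore does not decide the criterion at exceptional points. The following condition does. For $\varepsilon>0$, put

$$M_\varepsilon=\{x\in S\mid\langle g,d\rangle\ge-\varepsilon\|d\|\ \text{ for all }d\in T_S(x)\}.$$

This set depends on $f$ only through $g=\nabla f(\bar x)$. Sets of this kind arise in the construction of identifiable sets in [8].

**Theorem 19.** *Let $S$ be nearly radial at $\bar x\in\bar S$. The following are equivalent:*

1. *The criterion holds at $\bar x$ for some target set containing $\bar x$.*
2. *For some $\varepsilon>0$, the function $f$ is constant on $M_\varepsilon$ near $\bar x$.*

*If $S$ is semialgebraic, they are also equivalent to the criterion for $\bar S$ at $\bar x$. Here $\bar S$ is not assumed closed, and $f$ need not be semialgebraic.*

*Proof.* Let $\rho_0(x)$ be the maximum in (2) with $g$ in place of $\nabla f(x)$. Then $M_\varepsilon=\{\rho_0\le\varepsilon\}$ and $|\rho(x)-\rho_0(x)|\le\|\nabla f(x)-g\|$. So, for any set $A\subset\bar S$ containing $\bar x$,

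$$0<2\varepsilon<\tau_A(\bar x)\quad\Longrightarrow\quad A=M_\varepsilon\text{ near }\bar x.\tag{15}$$

*Necessity.* If (1) holds, then (15) and Theorem 8 give (2).

*Sufficiency.* Assume (2). Since $\bar x\in M_\varepsilon$, the closed set $\Lambda=\{x\in S\mid f(x)=f(\bar x)\}$ contains $M_\varepsilon$ near $\bar x$. Hence $\tau_\Lambda(\bar x)\ge\varepsilon$. Inequality (5), applied to $\Lambda$, shows that $\bar x$ is a local minimizer. All nearby points of $\Lambda$ are then local minimizers too. The intersection of $\Lambda$ with a small closed ball about $\bar x$ is the required target set.

Finally, (1) implies the criterion for $\bar S$. Conversely, suppose that $S$ is semialgebraic and $\tau_{\bar S}(\bar x)>0$. By (15), the intersection of $\bar S$ with a small ball about $\bar x$ is semialgebraic. Its connected component containing $\bar x$ is relatively open. Any two points of that component are joined within it by a continuous semialgebraic path, which is $C^1$ outside a finite set (see [17]). By (4) and continuity, $f$ is constant along each such path. Together with (15), this gives (2). □

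For instance, let $S$ be a finite union of polyhedra, as with sparsity or linear complementarity constraints. Then $\rho_0$ takes finitely many values, and $S=\bar x+T_S(\bar x)$ near $\bar x$. For small $\varepsilon$, the set $M_\varepsilon$ therefore agrees near $\bar x$ with $\{x\in S\mid\langle g,x-\bar x\rangle=0\}$. The criterion holds for $\bar S$ at $\bar x$ exactly when $f$ is constant on this set near $\bar x$.

*Remark.* For convex $S$, both defects vanish. By Corollary 9, the hypothesis $s>\theta_A$ of Theorem 13 then follows from any condition that gives the criterion for all feasible sequences converging to $\bar x$. This includes nondegeneracy and the weak sharpness used in [1, Corollaries 18 and 31]. Theorem 13 thus contains those results, and Example 11 shows that its hypothesis is the best possible one in terms of $s$ and $\theta_A$.
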